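# Limits of Equivalence in Policy Learning under Biased Sample Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

When the participants of a randomized trial are a biased sample of the target population, one selection mechanism distorts all arms at once. Lei, Sahoo and Wager show that, in a two-arm trial under $\Gamma$-biased sampling, one can nevertheless guard against bias in each arm separately without changing the robust policy. We determine how far this equivalence extends. We consider bounded outcomes, all nontrivial selection models given by a closed, convex, law-invariant set of likelihood ratios, and trials whose arms may share measurements. If no measurement is shared, the equivalence holds exactly for spectral models. If measurements are shared in an acyclic pattern, as with a baseline outcome or sequential randomization, it holds exactly for $\Gamma$-biased sampling and its asymmetric variants. If the pattern is cyclic, it fails for every model, by an unbounded factor. We also find the exact worst-case factor by which an arm-wise analysis overstates the bias in an acyclic design with $K$ arms. At every radius, this factor is $K$ for Kullback–Leibler balls, $\sqrt K$ for $\chi^2$ balls, and $2$ for the model of Aronow and Lee.

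## 1 Introduction

A treatment rule chosen from a randomized trial is usually deployed on people who differ from the trial's participants. Let $P$ and $Q$ be the joint laws of the potential outcomes in the study and target populations, given covariates $X=x$. Lei, Sahoo and Wager (2023), henceforth LSW, assume that $L=dQ/dP$ lies in $[\Gamma^{-1},\Gamma]$. They derive the max-min, max-min gain and minimax regret policies under this assumption.

The assumption concerns a joint law, while the trial reveals only the law of each arm. Theorem 7 of LSW removes this difficulty. It shows that one may instead let an adversary reweight each arm separately, with weights in $[\Gamma^{-1},\Gamma]$. Their end-to-end learning procedure rests on this equivalence. It is natural to try the same step with another model of selection, such as a divergence ball, or with a richer trial. We ask when the step is exact and how much it loses otherwise.

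**Definition 1.** A *selection model* is a set $\mathcal M$ of nonnegative, mean-one random variables on an atomless probability space that is convex, closed in $L^1$, law invariant, and contains a nonconstant variable.

Law invariance means that membership depends only on the distribution of $L$, so we write $L\in\mathcal M$ for variables on any space. The *profile* of an integrable variable $L$ with quantile function $q_L$ is
$$h_L(u)=\int_{1-u}^1\big(q_L(s)-\mathbb EL\big)\,ds,\qquad u\in[0,1].$$
For a likelihood ratio, it is the largest amount by which reweighting can raise the probability of an event of probability $u$. We refer to four families of models.

- *Interval models* require $a\le L\le b$, where $0\le a<1<b\le\infty$. The case $a=\Gamma^{-1}$, $b=\Gamma$ is $\Gamma$-biased sampling.
- *Spectral models* require $h_L\le H$ for a concave function $H$. They include interval models and total variation balls.
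- *Divergence balls* require $\mathbb Ef(L)\le\delta$.
- The *Aronow–Lee model* requires $\operatorname{ess\,sup}L\le\Lambda\operatorname{ess\,inf}L$, where $\Lambda>1$.

We make two contributions. The first is a complete list of the models and designs for which the equivalence holds.

| Measurements shared by arms | Example | Equivalence holds exactly for |
|---|---|---|
| None | Parallel arms | Spectral models |
| Some, in an acyclic pattern | Baseline outcome; sequential randomization | Interval models |
| Some, in a cyclic pattern | Factorial trial recording uptake of each factor | No model |

Thus one baseline measurement in a two-arm trial is enough to single out the model of LSW, up to asymmetry of its endpoints.

The second contribution is the exact cost of an arm-wise analysis for the standard alternatives to that model. The cost carries over to decisions. Under a Kullback–Leibler (KL) ball, the arm-wise minimax regret policy can have arbitrarily many times the optimal regret.

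Section 2 defines the robustness sets and identifies the sharp one for parallel arms. Section 3 gives the classification, and Section 4 quantifies the loss. Section 5 works out three examples. All results concern population distributions, so the losses they describe persist with unlimited data.

### 1.1 Related Work

Bounded selection ratios were studied by Aronow and Lee (2013) and Sahoo, Lei and Wager (2022). Divergence balls are used for robust learning by Duchi and Namkoong (2021) and for policy learning by Si et al. (2020). The closest positive results are Theorem 7 of LSW and the work of Dorn and Guo (2023), who show that the bounds for two arms can be attained together under the marginal sensitivity model. Yadlowsky et al. (2022) and Jin, Ren and Zhou (2022) combine separate bounds for two arms under other models of confounding. It is well known that combining separate bounds can lose sharpness; see Lee, Zou and Kosorok (2026) for a recent discussion in off-policy evaluation.

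Several of our tools are classical. The identification result for parallel arms combines the comparison of experiments (Blackwell, 1953; Strassen, 1965) with the extremality of comonotone sums (Meilijson and Nádas, 1979). Given that result, the first row of the table is essentially Kusuoka's (2001) characterization of comonotone additive risk measures. The role of acyclicity in extending marginal laws is due to Vorob'ev (1962), and our cyclic example adapts the parity constructions familiar from Bell inequalities (Fine, 1982). The second row is similar in spirit to the rigidity theorem of Kupper and Schachermayer (2009) for time-consistent risk measures, although the condition and the resulting family differ.

To our knowledge, the characterization of interval models, the resulting classification, and the constants in Section 4 are new.

## 2 Identification

As in LSW, selection is restricted separately at each covariate value, and policies are unconstrained functions of $x$. We therefore fix $x$ and suppress it.

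### 2.1 Robustness Sets

There are $K\ge2$ arms, which we label $0,1$ when convenient if $K=2$. A unit has bounded potential outcomes $Y(1),\dots,Y(K)$ and finitely many real-valued measurements $V_j$. These are recorded in the trial but are not part of $X$, so selection on them is governed by $\mathcal M$. A *design* $\mathcal A=(A_1,\dots,A_K)$ lists the measurements recorded in each arm. Arm $k$ reveals
$$O_k=\big(Y(k),(V_j)_{j\in A_k}\big).$$
A *trial* is a tuple $(P_1,\dots,P_K)$ of laws of the $O_k$ that arises from at least one joint law $P$. We call any such $P$ a *coupling* of the trial.

The *sharp robustness set* $\mathcal S$ consists of the tuples $(Q_1,\dots,Q_K)$ obtained by reweighting some coupling by some $L\in\mathcal M$. Their densities are
$$r_k=\frac{dQ_k}{dP_k}=\mathbb E[L\mid O_k].$$
Allowing $L$ to depend on further latent variables makes no difference, because $\mathcal M$ is closed under conditional expectation (Lemma 10).

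The *arm-wise robustness set* $\mathcal S_{\rm obs}$ consists of the tuples for which

1. each $r_k$ belongs to $\mathcal M$ under $P_k$, and
2. every two laws $Q_k,Q_l$ agree on the measurements in $A_k\cap A_l$.

We always have $\mathcal S\subseteq\mathcal S_{\rm obs}$. For two arms, no measurements and $\Gamma$-biased sampling, $\mathcal S_{\rm obs}$ is the observed data robustness set of LSW.

**Definition 2.** A design is *parallel* if the sets $A_k$ are disjoint. It is *acyclic* if its arms can be ordered so that, for every $k\ge2$, the set $A_k\cap(A_1\cup\dots\cup A_{k-1})$ is contained in a single $A_l$ with $l<k$. Otherwise it is *cyclic*.

Parallel designs and all two-arm designs are acyclic. So is a design whose arms share one baseline measurement. A sequentially randomized trial is also acyclic: its arms are treatment sequences, and each records the response to every initial segment of its sequence.

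For a cyclic example, consider a $2\times2$ factorial trial in which uptake of each factor depends only on that factor's assigned level. Arm $(s,t)$ then records $(V_s,V'_t)$, and the four measurements form a cycle.

### 2.2 Objectives

Given a baseline arm $k_0$, a *max-min gain policy* over a robustness set is an arm $k$ that maximizes
$$\inf_Q\ \big\{\mathbb E_{Q_k}Y(k)-\mathbb E_{Q_{k_0}}Y(k_0)\big\}.$$
With two arms, let $\underline\tau$ and $\overline\tau$ be the infimum and supremum of the target treatment effect over the set. Treatment has worst-case regret $(-\underline\tau)_+$ and control has worst-case regret $\overline\tau_+$. A *minimax regret policy* picks the arm with the smaller value.

Both objectives depend on the worst-case bias of a linear combination of arm means. For $c\in\mathbb R^K$, define
$$B(c)=\sup_{\mathcal S}\sum_kc_k\big\{\mathbb E_{Q_k}Y(k)-\mathbb E_{P_k}Y(k)\big\},$$
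and define $B_{\rm obs}(c)$ likewise with $\mathcal S_{\rm obs}$. Let $\kappa(\mathcal M,\mathcal A)\in[1,\infty]$ be the smallest constant such that
$$B_{\rm obs}(c)\le\kappa(\mathcal M,\mathcal A)\,B(c)\qquad\text{for all trials and all }c.$$

### 2.3 Results

For a bounded variable $Z$, let
$$D(Z)=D_{\mathcal M}(Z)=\sup_{L\in\mathcal M}\mathbb E[(L-1)Z],$$
where $L$ may have any dependence on $Z$. The definition of $\mathcal S$ gives
$$B(c)=\sup_{\text{couplings}}D\Big(\sum_kc_kY(k)\Big).\tag{1}$$
Write $Z_1\oplus\dots\oplus Z_n$ for the comonotone sum $\sum_iq_{Z_i}(U)$, with $U$ uniform on $[0,1]$.

**Theorem 1.** *Consider a parallel design and any selection model.*

*(a) A tuple with densities $r_1,\dots,r_K$ belongs to $\mathcal S$ if and only if the least concave majorant of $\max_kh_{r_k}$ is the profile of a member of $\mathcal M$.*

*(b) We have $B(c)=D\big(\bigoplus_kc_kY(k)\big)$ and $B_{\rm obs}(c)=\sum_kD(c_kY(k))$.*

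Proof in Appendix B.3.

For two parallel arms with study effect $\tau$, the sharp endpoints are therefore
$$\underline\tau=\tau-D\big((-Y(1))\oplus Y(0)\big),\qquad\overline\tau=\tau+D\big(Y(1)\oplus(-Y(0))\big).$$
They give the max-min gain and minimax regret policies for every selection model.

If only one $c_k$ is nonzero, then $B(c)=B_{\rm obs}(c)=D(c_kY(k))$ in every design. The deterministic max-min welfare policy is thus unaffected by the failures described below.

## 3 Equivalence

Our main result is the classification announced in the introduction.

**Theorem 2.** *For any design and any selection model, the following are equivalent.*

*(i) $\mathcal S=\mathcal S_{\rm obs}$ for every trial.*

*(ii) For every trial and baseline, every max-min gain policy over $\mathcal S_{\rm obs}$ is a max-min gain policy over $\mathcal S$.*

*(iii) Either the design is parallel and $\mathcal M$ is spectral, or the design is acyclic and $\mathcal M$ is an interval model.*

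Proof in Appendix B.4.

When (iii) holds, the two analyses agree for every objective that depends on the target only through its arm laws. When it fails, they already disagree about whether to replace one arm by another.

To see why a shared measurement forces an interval model, let it split the population in half. The arm-wise adversary can spend the whole selection budget on one half in the first arm and on the other half in the second arm. A single mechanism can match this only if the model allows a distortion to be spread over twice as many people. Repeated doubling removes every restriction on how many people are distorted, and leaves only the range of $L$.

For sufficiency, and for the upper bounds of the next section, we need to assemble arm-wise distortions into one mechanism.

**Lemma 3.** *Consider a trial with an acyclic design. Let $r_1,\dots,r_K$ be densities whose laws $Q_k$ agree on shared measurements. There are a coupling and a variable $L\ge0$ such that $\mathbb E[L\mid O_k]=r_k$ for all $k$ and*
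$$\mathbb E\varphi(L)\le\sum_k\mathbb E\varphi(r_k)\tag{2}$$
*for every continuous convex $\varphi:[0,\infty)\to[0,\infty)$.*

Proof in Appendix C.1.

The classification also determines when a max-min planner benefits from randomizing. A lottery $\pi$ over the arms has welfare $\sum_k\pi_k\mathbb E_{Q_k}Y(k)$.

**Corollary 4.** *Consider a parallel design. If $\mathcal M$ is spectral, some single arm maximizes worst-case welfare over $\mathcal S$ among all lotteries. Otherwise there is a trial in which a fair coin between two arms is strictly better than every single arm.*

Proof in Appendix B.5.

## 4 The Cost of Arm-Wise Robustness

We first show that allowing a constant-factor loss barely enlarges the list in Theorem 2. Let $\mathcal M^{\rm sp}$ and $\mathcal M^{\rm int}$ be the smallest spectral and interval models containing $\mathcal M$. Measure their distance from $\mathcal M$ by
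$$\Delta^{\rm sp}=\sup_Z\frac{D_{\mathcal M^{\rm sp}}(Z)}{D_{\mathcal M}(Z)},\qquad\Delta^{\rm int}=\sup_Z\frac{D_{\mathcal M^{\rm int}}(Z)}{D_{\mathcal M}(Z)},$$
where $Z$ ranges over bounded nonconstant variables.

**Theorem 5.** *Let $\mathcal M$ be any selection model.*

*(a) We have $\kappa(\mathcal M,\mathcal A)=\infty$ if $\mathcal A$ is cyclic, and $\kappa(\mathcal M,\mathcal A)\le2K$ if it is acyclic.*

*(b) With suprema taken over designs with any number of arms,*
$$\sup_{\mathcal A\ \rm parallel}\kappa(\mathcal M,\mathcal A)=\Delta^{\rm sp},\qquad\tfrac12\Delta^{\rm int}\le\sup_{\mathcal A\ \rm acyclic}\kappa(\mathcal M,\mathcal A)\le\Delta^{\rm int}.$$

Proof in Appendix B.6.

We do not claim that the general bound $2K$ is sharp. For the standard models we can compute $\kappa$ exactly. Let $f:[0,\infty)\to[0,\infty)$ be continuous and convex, positive away from $1$, with $f(1)=f'(1)=0$. Let $\mathcal M_{f,\delta}=\{L:\mathbb Ef(L)\le\delta\}$, and define
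$$\Phi_K(f)=\min\Big\{\lambda\ge1:\ f\Big(1+\frac{w-1}{\lambda}\Big)\le\frac{f(w)}K\ \text{ for all }w\ge0\Big\}.$$
Convexity gives $\Phi_K(f)\le K$. The Cressie–Read function $f_\alpha$ is specified by $f_\alpha''(w)=w^{\alpha-2}$. The case $\alpha=1$ gives KL balls, and $\alpha=2$ gives $\chi^2$ balls.

**Theorem 6.** *Let $\mathcal A$ be an acyclic design with $K$ arms.*

*(a) We have $\kappa(\mathcal M_{f,\delta},\mathcal A)\le\Phi_K(f)$ for all $\delta>0$. If some measurement is recorded in all arms, then $\kappa(\mathcal M_{f,\delta},\mathcal A)\to\Phi_K(f)$ as $\delta\to0$.*

*(b) For every $\alpha\in[1,2]$ and every $\delta>0$, we have $\kappa(\mathcal M_{f_\alpha,\delta},\mathcal A)=K^{1/\alpha}$.*

*(c) For the Aronow–Lee model with any $\Lambda>1$, we have $\kappa=2$.*

Proof in Appendix B.7.

If $0<f''(1)<\infty$, letting $w\to1$ shows that $\Phi_K(f)\ge\sqrt K$. Thus $\chi^2$ has the smallest limiting constant in (a) among such divergences. The lower bounds in (b) and (c) use rare events and need no shared measurements.

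These constants have a direct meaning for two-arm decisions. Suppose that the study effect is $\tau>0$ and that the arm-wise max-min gain policy keeps the control. Then $\tau\le B_{\rm obs}\le\kappa B$, so the guaranteed gain $\tau-B$ that it forgoes is at most $(1-1/\kappa)\tau$. Shifting $Y(1)$ in a nearly extremal trial approaches this bound. The forgone fraction can therefore approach $1-1/\sqrt2$ for $\chi^2$ balls and $1/2$ for the KL and Aronow–Lee models.

For minimax regret, the relative loss can be unbounded.

**Corollary 7.** *Fix a KL ball of any radius $\delta>0$ and any $C<\infty$. There is a parallel two-arm trial with outcomes in $[0,1]$ in which the unique minimax regret policy over $\mathcal S_{\rm obs}$ has worst-case regret over $\mathcal S$ more than $C$ times that of the other arm.*

Proof in Appendix B.8.

## 5 Examples

### 5.1 A Binary Outcome

Let both arms of a parallel trial have Bernoulli$(p)$ outcomes with $p\le1/2$. Take the $\chi^2$ ball $\operatorname{Var}(L)\le\rho^2$, with $\rho^2\le p/(1-p)$. For the variables considered here, the linear tilt that attains equality in the Cauchy–Schwarz inequality is nonnegative, so $D(Z)=\rho\operatorname{sd}(Z)$.

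The sum $(-Y(1))\oplus Y(0)$ equals $1$ and $-1$ with probability $p$ each, and $0$ otherwise. For the treatment effect, Theorem 1 gives
$$B=\rho\sqrt{2p},\qquad B_{\rm obs}=2\rho\sqrt{p(1-p)}.$$
At an event rate of 5%, the arm-wise interval is wider by a factor $\sqrt{1.9}\approx1.38$, close to the worst case $\sqrt2$.

### 5.2 A Baseline Measurement

Let $V$ and $N$ be independent fair bits, with $V$ recorded in both arms. Put $Y(0)=(1-V)N$ and $Y(1)=1-VN$. In every coupling, the individual effect is a fair bit.

Under a total variation ball of radius $\delta\le1/4$, the guaranteed gain from treatment is $1/2-\delta$. The arm-wise adversary moves mass $\delta$ within $\{V=0\}$ in the control arm and within $\{V=1\}$ in the treated arm, which gives $1/2-2\delta$. Under $\Gamma$-biased sampling, both analyses give $1/(2\Gamma)$.

### 5.3 A Factorial Trial

In the factorial design of Section 2.1, let $V_0=V_0'=V_1$ be a fair sign and let $V_1'$ be an independent fair sign. Put $Y(0,1)=V_0V_1'$ and $Y(1,1)=V_1V_1'+\tau$, and make the other outcomes constant.

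Arms $(0,0)$ and $(1,0)$ together reveal that $V_0=V_1$. Hence every unit gains exactly $\tau$ by moving from $(0,1)$ to $(1,1)$, whatever the selection. Under $\Gamma$-biased sampling, the arm-wise analysis guarantees only $\tau-2(1-\Gamma^{-1})$.

LSW assume that outcomes have a density, while our examples are discrete. Adding independent uniform noise on $[-\eta,\eta]$ to each outcome changes $B$ and $B_{\rm obs}$ by at most $2\eta\sum_k|c_k|$. The gaps therefore persist for continuous outcomes.

## A Standard Results

For integrable $F,G$ with the same mean, write $F\preceq G$ if $\mathbb E\varphi(F)\le\mathbb E\varphi(G)$ for all convex $\varphi$.

**Lemma 8.** *The relation $F\preceq G$ is equivalent to each of the following:*

1. *$\mathbb E(F-t)_+\le\mathbb E(G-t)_+$ for all $t$;*
2. *$h_F\le h_G$;*
3. *there is a joint law with $\mathbb E[G\mid F]=F$*

*(Strassen, 1965; Föllmer and Schied, 2016). If the two laws depend measurably on a parameter, the joint law can be chosen measurably (Leskelä and Vihola, 2017).*

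*For any integrable $F,G$ with the same mean, there is a law $F\vee G$ with that mean such that*
$$\mathbb E\big((F\vee G)-t\big)_+=\max\{\mathbb E(F-t)_+,\ \mathbb E(G-t)_+\}\quad\text{for all }t$$
*(Müller and Scarsini, 2006).*

**Lemma 9** (Föllmer and Schied, 2016). *Profiles are continuous and concave, vanish at $0$ and $1$, and add over comonotone sums. If $\mathbb E\xi=0$ and $0<u<1$, then*
$$h_\xi(u)=\min_s\{su+\mathbb E(\xi-s)_+\},$$
*with the minimum attained at $q_\xi(1-u)$. If $\mathbb EL=1$ and $Z$ is bounded, then*
$$\mathbb E[(L-1)Z]\le\int_{\mathbb R}h_L\big(\mathbb P(Z>t)\big)\,dt,$$
*with equality when $L$ and $Z$ are comonotone.*

In particular,
$$D(Z)=\sup_{L\in\mathcal M}\int_{\mathbb R} h_L\big(\mathbb P(Z>t)\big)\,dt.\tag{3}$$

**Lemma 10.** *A mean-one variable $L$ belongs to $\mathcal M$ if and only if $\mathbb E[(L-1)Z]\le D(Z)$ for every bounded $Z$. If $L\preceq L'\in\mathcal M$, then $L\in\mathcal M$.*

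The first statement is Hahn–Banach separation in $L^1$. The second follows from the first, Lemmas 8 and 9, and (3).

## B Proofs of Main Results

### B.1 Notation

Unless stated otherwise, $c=(1,\dots,1)$ and the outcomes are denoted $Z_k$. For a mean-zero variable $\xi$, let $\xi^{(p)}$ be $\xi$ times an independent Bernoulli$(p)$ variable. When all measurements are constant, every design has the same robustness sets as a parallel one, so Theorem 1 applies.

Let $a=\inf_{L\in\mathcal M}\operatorname{ess\,inf}L$ and $b=\sup_{L\in\mathcal M}\operatorname{ess\,sup}L$. These are the endpoints of $\mathcal M^{\rm int}$. Call a mean-zero $\xi$ *interior* if $1+\xi\in[a',b']$ for some $a<a'<1<b'<b$.

The variables $1+\xi$ with $\xi$ interior are dense in $\mathcal M^{\rm int}$. To approximate a member of $\mathcal M^{\rm int}$, take its conditional expectation on a fine finite partition and shrink slightly toward $1$.

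### B.2 Technical Lemmas

**Lemma 11.** *Suppose that $\sum_iD(Z_i)\le\lambda D(\bigoplus_iZ_i)$ for all finite families of bounded variables. Then $D_{\mathcal M^{\rm sp}}\le\lambda D$.*

Proof in Appendix C.2.

**Lemma 12.** *Suppose that $n$ arms record a common measurement, and that $B_{\rm obs}\le\lambda B$ whenever the outcomes of all other arms are constant. If $\xi$ is bounded with mean zero and $1+\xi^{(1/n)}\in\mathcal M$, then $1+\xi/\lambda\in\mathcal M$.*

Proof in Appendix C.3.

**Lemma 13.** *Suppose that some $L\in\mathcal M$ has positive mass both below $a'$ and above $b'$, where $a'<1<b'$. If $\xi$ has mean zero and $1+\xi\in[a',b']$, then $1+\xi^{(p)}\in\mathcal M$ for all sufficiently small $p$.*

Proof in Appendix C.4.

**Lemma 14.** *For every cyclic design and every selection model, there is a trial with only two nonconstant outcomes for which $B=0<B_{\rm obs}$.*

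Proof in Appendix C.5.

### B.3 Proof of Theorem 1

(a) Let $g$ be the least concave majorant of $\max_kh_{r_k}$. Since $0\le g\le\sum_kh_{r_k}$, it is continuous and vanishes at both endpoints. It is therefore the profile of $L^*=1+g'(U)$.

If $L\in\mathcal M$ generates the tuple, Jensen's inequality gives $h_{r_k}\le h_L$ for all $k$. Hence $g\le h_L$, and $L^*\in\mathcal M$ by Lemma 10.

Conversely, suppose that $L^*\in\mathcal M$. Since $r_k\preceq L^*$, Lemma 8 gives a joint law of $(O_k,L^*)$ with $\mathbb E[L^*\mid O_k]=r_k$. Draw the $O_k$ independently given $L^*$. No measurement is shared, so this is a coupling, and $L^*$ generates the tuple.

(b) By Lemma 9, for any coupling and any $L$,
$$\mathbb E\Big[(L-1)\sum_kc_kY(k)\Big]\le\sum_k\int h_L\big(\mathbb P(c_kY(k)>t)\big)\,dt.$$
Equality holds when $L$ and all the $c_kY(k)$ are comonotone. A parallel design permits this coupling, so it attains the supremum in (1). The formula for $B_{\rm obs}$ holds because $\mathcal S_{\rm obs}$ is a product over arms. ∎

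### B.4 Proof of Theorem 2

*(iii) implies (i).* Take a tuple in $\mathcal S_{\rm obs}$. In the parallel spectral case, the concave function $H$ majorizes every $h_{r_k}$, so Theorem 1(a) applies. The variable $L^*$ there is nonnegative because $g(u)\le1-u$.

In the acyclic interval case, apply Lemma 3 with $\varphi$ equal to the distance from $[a,b]$. The right side of (2) vanishes, so $L\in[a,b]$.

*(i) implies (ii).* This is immediate.

*(ii) implies (iii).* We proceed in four steps.

**Step 1: $B_{\rm obs}=B$ whenever at most two outcomes are nonconstant.** Suppose that $B<B_{\rm obs}$ in a trial whose outcomes other than $Z_k,Z_l$ are constant. Take baseline $l$. Replace the outcomes by $Y(l)=Z_l$, $Y(k)=t-Z_k$, and very negative constants in the other arms.

The worst-case gain of arm $k$ is $t-\mathbb E(Z_k+Z_l)-B$ over $\mathcal S$. Over $\mathcal S_{\rm obs}$ it is the same expression with $B_{\rm obs}$. Choose $t$ to make the first positive and the second negative. The unique max-min gain policies are then $k$ and $l$ respectively, which contradicts (ii).

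**Step 2: the design is acyclic.** This follows from Step 1 and Lemma 14.

**Step 3: $\mathcal M$ is spectral.** Make all measurements constant. Step 1 and Theorem 1(b) give $D(Z\oplus Z')=D(Z)+D(Z')$ for all bounded $Z,Z'$. By induction, $D$ is additive over all finite comonotone sums. Lemma 11 gives $D_{\mathcal M^{\rm sp}}\le D$, so $\mathcal M=\mathcal M^{\rm sp}$ by Lemma 10.

**Step 4: if two arms share a measurement, $\mathcal M$ is an interval model.** Let $\xi$ be interior, with $1+\xi\in[a',b']$. There are $L^-,L^+\in\mathcal M$ with positive mass below $a'$ and above $b'$ respectively.

Since $\mathcal M$ is spectral, it contains the variable $L$ whose profile is the least concave majorant of $\max(h_{L^-},h_{L^+})$. Because $L^-,L^+\preceq L$, both $\mathbb E(a'-L)_+$ and $\mathbb E(L-b')_+$ are positive. Lemma 13 gives $1+\xi^{(2^{-m})}\in\mathcal M$ for some $m$.

By Step 1, Lemma 12 applies with $n=2$ and $\lambda=1$. Applied to $\xi^{(2p)}$ with $p\le1/2$, it shows that $1+\xi^{(p)}\in\mathcal M$ implies $1+\xi^{(2p)}\in\mathcal M$. After $m$ doublings we obtain $1+\xi\in\mathcal M$. Density and closedness give $\mathcal M=\mathcal M^{\rm int}$. ∎

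### B.5 Proof of Corollary 4

If $\mathcal M$ is spectral, then $\mathcal S=\mathcal S_{\rm obs}$ is a product over arms. Worst-case welfare is then linear in $\pi$ and is maximized at a single arm.

Otherwise, the argument of Step 3 gives bounded $Z_1,Z_2$ with
$$\gamma=D(Z_1)+D(Z_2)-D(Z_1\oplus Z_2)>0.$$
Put $Y(k)=\mathbb EZ_k+D(Z_k)-Z_k$ for $k=1,2$, and set the other outcomes to zero. Every arm has worst-case welfare zero. By Theorem 1(b), the fair coin between the first two arms has worst-case welfare $\gamma/2$. ∎

### B.6 Proof of Theorem 5

(a) Lemma 14 covers cyclic designs. In an acyclic design, take a tuple in $\mathcal S_{\rm obs}$ and the variable $L$ of Lemma 3. Put $\xi=L-1$ and $\xi_k=r_k-1$.

Fix $0<u\le1/2$ and let $s_k=\max\{0,q_{\xi_k}(1-u)\}$. Then
$$s_ku+\mathbb E(\xi_k-s_k)_+=h_{r_k}(v_k)$$
for some $v_k\le u$. Indeed, we can take $v_k=u$ if the quantile is nonnegative, and $v_k=\mathbb P(\xi_k>0)$ otherwise. Concavity and $h_{r_k}(1)=0$ give $h_{r_k}(v_k)\le h_{r_k}(u)/(1-u)\le2h_{r_k}(u)$.

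With $s=\sum_ks_k$, Lemma 9 and (2) yield
$$h_L(u)\le su+\sum_k\mathbb E(\xi_k-s)_+\le2\sum_kh_{r_k}(u).$$
For $u\ge1/2$, apply the same argument to $-\xi$ and the $-\xi_k$, using $h_\xi(u)=h_{-\xi}(1-u)$.

Thus $1+\xi/(2K)\preceq K^{-1}\bigoplus_kr_k$, and the right side belongs to $\mathcal M$ by convexity. So the tuple with densities $1+(r_k-1)/(2K)$ belongs to $\mathcal S$. Its bias is $1/(2K)$ times that of the original tuple.

(b) Let $\mathcal N=\mathcal M^{\rm sp}$ for parallel designs and $\mathcal N=\mathcal M^{\rm int}$ for acyclic designs, and let $\Delta$ be the corresponding distance. Theorem 2 and (1) give
$$B_{\rm obs}^{\mathcal M}\le B_{\rm obs}^{\mathcal N}=B^{\mathcal N}\le\Delta B^{\mathcal M}.$$
This proves both upper bounds. The lower bound for parallel designs follows from Theorem 1(b) and Lemma 11.

Now suppose that $\lambda=\sup_{\mathcal A\ \rm acyclic}\kappa$ is finite. Let $\xi$ be interior, and choose $L^-,L^+$ as in Step 4. The variable $(L^-\oplus L^+)/2$ belongs to $\mathcal M$ and has positive mass below $(1+a')/2$ and above $(1+b')/2$. By Lemma 13, $1+(\xi/2)^{(1/n)}\in\mathcal M$ for large $n$.

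Apply Lemma 12 to the design with $n$ arms and one common measurement. It gives $1+\xi/(2\lambda)\in\mathcal M$, so $\mathbb E[\xi Z]\le2\lambda D(Z)$ for all bounded $Z$. By density, $\Delta^{\rm int}\le2\lambda$. ∎

### B.7 Proof of Theorem 6

**Part (a).** Let $\lambda=\Phi_K(f)$ and take a tuple in $\mathcal S_{\rm obs}$. The densities $1+(r_k-1)/\lambda$ still agree on shared measurements, and each has divergence at most $\delta/K$. Lemma 3 generates them from one $L$ with $\mathbb Ef(L)\le\delta$. Hence $B\ge B_{\rm obs}/\lambda$.

For the limit, fix $1\le\lambda<\Phi_K(f)$ and choose $w$ with $f(1+(w-1)/\lambda)>f(w)/K$. Let $\xi_p$ equal $w-1$ with probability $p$ and $-p(w-1)/(1-p)$ otherwise. Since $f(1)=f'(1)=0$,
$$\delta(p):=\mathbb Ef\big(1+\xi_p^{(1/K)}\big)=\frac{pf(w)}K+o(p).$$
If $\kappa\le\lambda$ at radius $\delta(p)$, Lemma 12 gives $\mathbb Ef(1+\xi_p/\lambda)\le\delta(p)$. The left side is at least $pf(1+(w-1)/\lambda)$, so this is false for all small $p$. The function $\delta(p)$ is continuous, positive and tends to zero. Hence $\kappa>\lambda$ for all small $\delta$.

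**Part (b), upper bound.** For $0<\theta\le1$ and $z\ge-1$, we have
$$f_\alpha(1+\theta z)=\theta^2z^2\int_0^1(1-s)(1+s\theta z)^{\alpha-2}\,ds\le\theta^\alpha f_\alpha(1+z),$$
because $1+s\theta z\ge\theta(1+sz)$ and $\alpha\le2$. Thus $\Phi_K(f_\alpha)\le K^{1/\alpha}$.

For the lower bounds below, we make all measurements constant and use Theorem 1(b).

**Part (b), lower bound for $1<\alpha\le2$.** Put $\beta=\alpha/(\alpha-1)$ and $\gamma=(\alpha(\alpha-1)\delta)^{1/\alpha}$. The model is $\mathbb EL^\alpha\le1+\gamma^\alpha$. With $\varepsilon\to0$, take the comonotone variables
$$Z_k=p_k^{-1/\beta}\,\mathbb 1\{U\le p_k\},\qquad p_k=\varepsilon^k,\qquad Z=\sum_kZ_k.$$

Let $L$ equal $\gamma p_k^{-1/\alpha}$ on $\{U\le p_k\}$, and elsewhere the constant that makes $\mathbb EL=1$. For small $\varepsilon$ that constant lies in $[0,1]$, so $L\in\mathcal M$. Hence $D(Z_k)\ge\gamma-p_k^{1/\alpha}$.

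The sum $Z$ vanishes outside $E=\{U\le\varepsilon\}$. Uniformly over $L\in\mathcal M$, Hölder's inequality gives $\mathbb E[L\mathbb 1_E]=o(1)$. Jensen's inequality then gives $\mathbb E[L^\alpha\mathbb 1_{E^c}]\ge1-o(1)$, so $\|L\mathbb 1_E\|_\alpha\le\gamma+o(1)$.

Summing a geometric series gives $Z\le(1-\varepsilon^{1/\beta})^{-1}\max_kZ_k$. Since $\|Z_k\|_\beta=1$, we get $\|Z\|_\beta\le K^{1/\beta}+o(1)$. Hölder's inequality now yields $D(Z)\le\gamma K^{1/\beta}+o(1)$. Therefore $\kappa\ge K^{1-1/\beta}=K^{1/\alpha}$.

**Part (b), lower bound for $\alpha=1$.** With $n\to\infty$, take
$$Z_k=n^k\,\mathbb 1\{U\le e^{-n^k}\},\qquad Z=\sum_kZ_k.$$
Raising the probability of an event from $p$ to $q\ge p$ costs KL divergence at most $q\log(1/p)$. Choosing $q=\delta n^{-k}$ gives $D(Z_k)\ge\delta-o(1)$.

Fix $0<\theta<1$. Since $Z\le\frac n{n-1}\max_kZ_k$,
$$\mathbb Ee^{\theta Z}\le1+\sum_k\exp\Big\{-n^k\Big(1-\frac{\theta n}{n-1}\Big)\Big\}\longrightarrow1.$$
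The entropy inequality $\theta\,\mathbb E[LZ]\le\mathbb E[L\log L]+\log\mathbb Ee^{\theta Z}$ gives $\limsup D(Z)\le\delta/\theta$. Letting $\theta\uparrow1$, we conclude that
$$\sum_kD(Z_k)\ge K\delta-o(1),\qquad D(Z)\le\delta+o(1).\tag{4}$$
Hence $\kappa\ge K$.

**Part (c).** Every member of the model lies in $[\Lambda^{-1},\Lambda]$. Conversely, if $L$ has mean one and lies in this interval, then $(1+L)/2$ belongs to the model, because $(1+\Lambda)/(1+\Lambda^{-1})=\Lambda$. So $\Delta^{\rm int}\le2$, and $\kappa\le2$ by Theorem 5(b).

For the lower bound, take the comonotone variables
$$Z_1=\mathbb 1\{U>1-p\},\qquad Z_2=-\Lambda\,\mathbb 1\{U\le p\},$$
and set the other outcomes to zero. Give the rare event $\Lambda$ times the weight of its complement for $Z_1$, and $\Lambda^{-1}$ times that weight for $Z_2$. This shows that both $D(Z_1)$ and $D(Z_2)$ are at least $(\Lambda-1)p-O(p^2)$.

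Any $L$ in the model lies in $[m,\Lambda m]$ for some $m$, so
$$\mathbb E[(L-1)(Z_1+Z_2)]\le p(\Lambda m-1)+\Lambda p(1-m)=(\Lambda-1)p.$$
Letting $p\to0$ gives $\kappa\ge2$. ∎

### B.8 Proof of Corollary 7

Take $Z_1,Z_2$ from (4) with $K=2$. They are nonnegative and their means tend to zero. Fix $0<\eta<1$, let $t=(1-\eta)\delta$, and put $Y(1)=Z_1-t$ and $Y(0)=-Z_2$.

Over $\mathcal S_{\rm obs}$, the effect is at least $-t$, and its supremum is at least $2\delta-t-o(1)$. This exceeds $t$ for large $n$, so treatment is the unique arm-wise minimax regret policy.

Over $\mathcal S$, the supremum of the effect is at most $\delta-t+o(1)$, so control has regret at most $\eta\delta+o(1)$. Taking $Q=P$ shows that treatment has regret at least $(1-\eta)\delta-o(1)$. Choose $\eta$ with $(1-\eta)/\eta>C$, and then take $n$ large. A common increasing affine map places the outcomes in $[0,1]$ without changing the ratio. ∎

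## C Proofs of Technical Results

### C.1 Proof of Lemma 3

We first show that, for nonnegative $F,G$ with common mean $m$ and $\varphi$ as in the lemma,
$$F\vee G\ge0\qquad\text{and}\qquad\mathbb E\varphi(F\vee G)\le\mathbb E\varphi(F)+\mathbb E\varphi(G).\tag{5}$$
Because the means agree, the identity defining $F\vee G$ also holds for the functions $x\mapsto(t-x)_+$. Taking $t=0$ gives nonnegativity.

The inequality is trivial if $m=0$. Otherwise, let $\nu$ be the second derivative measure of $\varphi$ and write
$$\varphi(x)=\varphi(m)+\varphi'_+(m)(x-m)+\int_{(0,m]}(t-x)_+\,\nu(dt)+\int_{(m,\infty)}(x-t)_+\,\nu(dt).$$
The expectation of each integrand under $F\vee G$ is the maximum of its expectations under $F$ and $G$, and so is at most their sum. Since $\varphi(m)\ge0$, (5) follows.

Order the arms as in Definition 2 and argue by induction, starting from $L=r_1$. Suppose that $(O_1,\dots,O_{k-1},L')$ has the required properties for the first $k-1$ arms. Let $T$ collect the measurements that arm $k$ shares with earlier arms. All of them are recorded in one arm $l<k$. Hence $T$ has the same law in the existing construction as under $P_k$. Agreement of $Q_l$ and $Q_k$ gives
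$$\mathbb E[L'\mid T]=\mathbb E[r_l\mid T]=\mathbb E[r_k\mid T].$$

Let $J_t$ be obtained by applying $\vee$ to the conditional laws of $L'$ and $r_k$ given $T=t$. Its defining formula shows that it is measurable in $t$ and dominates both laws in convex order. By Lemma 8, we can make two extensions:

- Extend the existing construction by a variable $L$ with conditional law $J_T$ given $T$ and with $\mathbb E[L\mid O_1,\dots,O_{k-1},L']=L'$.
- Extend $O_k$ by a variable $L$ with conditional law $J_T$ given $T$ and with $\mathbb E[L\mid O_k]=r_k$.

The pair $(T,L)$ has the same law in both extensions, and they have no other variable in common. Join them by making them independent given $(T,L)$. The tower property gives $\mathbb E[L\mid O_i]=r_i$ for all $i\le k$. Applying (5) conditionally on $T$ gives $L\ge0$ and $\mathbb E\varphi(L)\le\mathbb E\varphi(L')+\mathbb E\varphi(r_k)$. This completes the induction. ∎

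### C.2 Proof of Lemma 11

Let $H(u)=\sup_{L\in\mathcal M}h_L(u)$, and let $\bar H$ be its least concave majorant. Then $\mathcal M^{\rm sp}=\{L:h_L\le\bar H\}$. By (3), $H(u)$ is the value of $D$ at a Bernoulli$(u)$ variable.

Suppose first that $Z$ takes finitely many values. By (3), there are weights $w_i\ge0$ and levels $u_i$ such that
$$D(Z)=\sup_{L\in\mathcal M}\sum_iw_ih_L(u_i),\qquad D_{\mathcal M^{\rm sp}}(Z)\le\sum_iw_i\bar H(u_i).$$
Given $\varepsilon>0$, write each $u_i$ as a finite convex combination $\sum_j\theta_{ij}u_{ij}$ with $\bar H(u_i)\le\sum_j\theta_{ij}H(u_{ij})+\varepsilon$.

Apply the hypothesis to the variables $w_i\theta_{ij}\cdot\mathrm{Bernoulli}(u_{ij})$. Together with the concavity of each $h_L$, it gives
$$\sum_{i,j}w_i\theta_{ij}H(u_{ij})\le\lambda\sup_{L\in\mathcal M}\sum_{i,j}w_i\theta_{ij}h_L(u_{ij})\le\lambda D(Z).$$
Let $\varepsilon\to0$. Both $D$ and $D_{\mathcal M^{\rm sp}}$ are $2$-Lipschitz in the supremum norm, so the conclusion extends to all bounded $Z$. ∎

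### C.3 Proof of Lemma 12

Number the $n$ arms $1,\dots,n$. Let $Z$ be any bounded variable defined jointly with $\xi$. Let the common measurement $V$ be uniform on $\{1,\dots,n\}$ and independent of $Z$. Put $Z_i=Z\,\mathbb 1\{V=i\}$, and set all other outcomes and measurements to zero.

In every coupling, $Z_i$ vanishes outside $\{V=i\}$ and has the law of $Z$ given $V=i$. Thus $\sum_iZ_i$ has the law of $Z$, and (1) gives $B=D(Z)$.

Let $m(z)=\mathbb E[\xi\mid Z=z]$. Define $r_i=1+m(Z_i)\mathbb 1\{V=i\}$ for $i\le n$, and $r_k=1$ in the other arms. By Jensen's inequality, $r_i\preceq1+\xi^{(1/n)}$, so $r_i\in\mathcal M$. Also $\mathbb E[r_i\mid V]=1$, so the reweighted laws agree on shared measurements.

This tuple therefore belongs to $\mathcal S_{\rm obs}$. Its bias is $\sum_{i\le n}n^{-1}\mathbb E[m(Z)Z]=\mathbb E[\xi Z]$. We conclude that $\mathbb E[\xi Z]\le\lambda D(Z)$ for every bounded $Z$, and Lemma 10 finishes the proof. ∎

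### C.4 Proof of Lemma 13

Choose $p$ so small that $p(b'-1)\le\mathbb E(L-b')_+$ and $p(1-a')\le\mathbb E(a'-L)_+$. Put $F=1+\xi^{(p)}$. For $1\le t\le b'$,
$$\mathbb E(F-t)_+\le p(b'-1)\le\mathbb E(L-t)_+,$$
and the left side vanishes for $t>b'$. In the same way, $\mathbb E(t-F)_+\le\mathbb E(t-L)_+$ for $t\le1$. Since the means agree, $F\preceq L$. Lemma 10 gives $F\in\mathcal M$. ∎

### C.5 Proof of Lemma 14

Form a graph on the recorded measurements, joining two of them if some arm records both. Beeri et al. (1983) show that an ordering as in Definition 2 exists if and only if this graph has no chordless cycle of length at least four and every clique is contained in some $A_k$.

We claim that a cyclic design has a path with distinct endpoints $i,i'$, and a set $T$ disjoint from the path, such that

1. each of $T\cup\{i\}$ and $T\cup\{i'\}$ is recorded in some arm, and
2. no arm records $T$ together with two vertices of the path.

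If there is a chordless cycle of length at least four, let $T$ consist of one of its vertices and let the path be the rest of the cycle. Otherwise, take a minimal clique that no arm records in full. It has at least three vertices. Let the path consist of two of them, and let $T$ contain the others. Both properties hold in either case.

Set all measurements on the path equal to one fair sign. Let those in $T$ be further independent fair signs, and make the rest constant. Define
$$\sigma=V_i\prod_{j\in T}V_j,\qquad\sigma'=V_{i'}\prod_{j\in T}V_j.$$
Give outcome $\sigma$ to one arm that records $T\cup\{i\}$, and outcome $-\sigma'$ to one that records $T\cup\{i'\}$. These arms are distinct by property 2. Set all other outcomes to zero.

Consecutive vertices of the path are recorded together and seen to be equal. Hence $V_i=V_{i'}$ in every coupling. The outcomes sum to zero, so $B=0$.

Take a nonconstant $L\in\mathcal M$ and let $\varepsilon=2h_L(1/2)>0$. Concavity gives $h_L(u)\ge\varepsilon\min(u,1-u)$, which is the profile of $1\pm\varepsilon$ with equal probabilities. That variable therefore belongs to $\mathcal M$.

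Use the density $1+\varepsilon\sigma$ in every arm that records $T\cup\{i\}$, the density $1-\varepsilon\sigma'$ in every arm that records $T\cup\{i'\}$, and the density $1$ elsewhere. By property 2, the nonconstant measurements within a reweighted arm are independent signs. Thus, for every arm $k$ and every $C\subseteq A_k$,
$$\mathbb E[r_k\mid V_C]=1+\varepsilon\sigma\,\mathbb 1\{T\cup\{i\}\subseteq C\}-\varepsilon\sigma'\,\mathbb 1\{T\cup\{i'\}\subseteq C\}.$$
The right side does not depend on $k$, so the reweighted laws agree on shared measurements. The tuple belongs to $\mathcal S_{\rm obs}$ and has bias $2\varepsilon>0$. ∎
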